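# Eigenvalue Spectra of Modular Networks by Removing One Node at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjacency, Laplacian and normalized Laplacian matrices of a stochastic block model have a continuous spectral band and a few isolated eigenvalues. Peixoto described both, for large degrees, by a self-consistency equation and a determinant. We give an elementary proof of this description for networks with $N$ nodes, a fixed number of blocks of comparable size, and mean degrees of order $d$. The band is obtained on its natural scale $\sqrt d$ whenever $d\to\infty$. If $d/\log N\to\infty$, we also locate, with error $o(\sqrt d)$, every eigenvalue at distance at least $\varepsilon\sqrt d$ from the band, and obtain the equation for the block averages of its eigenvector. For the Laplacian, this second result concerns eigenvalues whose distance from all node degrees is much larger than $\sqrt d$. The main step shows that the noise leaves the gaps empty, by applying Bessel's inequality each time a node is removed.

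---

Diffusion, synchronization and spectral clustering respond to the modules of a network through eigenvalues that stand apart from the rest of the spectrum. Extending the planted partition calculation of Nadakuditi and Newman [1], Peixoto [2] gave one recipe for these eigenvalues, and for the band, which covers general block structures and the three standard graph matrices. His derivation replaces the random resolvent by its average. The difficult part of justifying this is to show that the noise produces no eigenvalue outside the band, since a single such eigenvalue is invisible in the limiting density.

Several theories supply that step. Local laws do so for dense matrices, through a stability analysis and fluctuation averaging [3,4]. Gaussian matrices can be treated by free probability [5,6] or the polynomial method [7], and their outer edges by comparison inequalities [8]. A cumulant expansion transfers the Gaussian results to graphs with $d\gg\log^4N$ [9]. Counting nonbacktracking paths reaches $d\gg\log N$, but bounds only the norm [10]. Related results on the band and on isolated eigenvalues appear in Refs. [11–13].

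In this work we replace these theories by a recursion. The expected weight of a node in a spectral gap is bounded in terms of the same weights in the network without that node. The recursion contracts, as one differentiation of the self-consistency equation shows, and after $\log^2N$ removals the gap is seen to be empty. We have not found this argument in the literature, but its ingredients have precedents. The eigenvector equation for a minor is used in Ref. [14], and averaged bounds are iterated over deleted sites in localization theory [15]. Schur complements and stepwise descent toward the real axis are standard [16]. Our concentration estimate is a weak form of those in Ref. [17], and the reduction to a determinant comes from Ref. [18]. We prove all of these in the form needed. Beyond textbook facts, we quote only Freedman's martingale inequality [19].

*General setting.—* The nodes are split into a fixed number $B$ of blocks, of sizes $n_r\ge N/K$, where $K$ is a constant. We let $N\to\infty$ and $d=d(N)\to\infty$, and the other parameters may depend on $N$. Let $U$ be the $N\times B$ matrix whose columns are the normalized block indicators, and consider

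$$W=X+U\Lambda U^T,\qquad X=C+Y. \tag{1}$$

Here $\Lambda$ is any real symmetric $B\times B$ matrix. The noise $Y$ is real symmetric with zero diagonal. Its entries above the diagonal are independent and centered, with variances $\sigma_{ij}^2$. For distinct $i\in r$ and $j\in s$ we assume

$$|Y_{ij}|\le \frac K{\sqrt d},\qquad n_s\sigma_{ij}^2=S_{rs}+o(1), \tag{2}$$

where $S$ is a nonnegative matrix with row sums at most $K$. The diagonal matrix $C$ is of one of two kinds. It may be *deterministic*, which by conditioning includes a diagonal independent of $Y$. Or it may be of *Laplacian type*, meaning that $C_{ii}+\sum_jY_{ij}$ is deterministic and constant on each block.

In the block model, edges are independent with probabilities $P_{rs}=O(d/N)$, and each $d_r=\sum_sP_{rs}n_s$ is of order $d$. Write $A$ for the adjacency matrix, $D$ for the degree matrix, $L=D-A$ and $\mathcal L=I-D^{-1/2}AD^{-1/2}$. The corresponding parameters are:

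| matrix | $C$ | $S_{rs}$ | $\Lambda_{rs}/\sqrt{n_rn_s}$ |
|---|---|---|---|
| $A/\sqrt d$ | $0$ | $n_sP_{rs}(1-P_{rs})/d$ | $P_{rs}/\sqrt d$ |
| $L/\sqrt d$ | $D/\sqrt d$ | $n_sP_{rs}(1-P_{rs})/d$ | $-P_{rs}/\sqrt d$ |
| $\sqrt d(\mathcal L-I)$ | $0$ | $n_sP_{rs}(1-P_{rs})d/(d_rd_s)$ | $-P_{rs}\sqrt{d/(d_rd_s)}$ |

Let $p^r_c$ be the fraction of nodes in block $r$ with $C_{ii}=c$. With $T=\operatorname{diag}(t_r)$, the equations of Ref. [2] are

$$t_r(z)=\Phi_r(t):=\sum_c\frac{p_c^r}{z-c-(St)_r}, \tag{3}$$

$$\det\bigl(I-T(z)\Lambda\bigr)=0. \tag{4}$$

As shown below, $N^{-1}\sum_rn_rt_r(z)=\int\rho(d\tau)/(z-\tau)$ for a probability measure $\rho$. Its support $\Sigma$ is the band.

Fix $\varepsilon>0$. For deterministic $C$, call a real number *detached* if its distance from $\Sigma$ is at least $\varepsilon$. For $C$ of Laplacian type, call it detached if its distance from every $C_{ii}$ is at least $\ell_N$, where $\ell_N\to\infty$ arbitrarily slowly.

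**Theorem.** *Let $W$ be the matrix (1), or one of the three matrices in the table. All errors below tend to zero in probability.*

*(a) For $z=E+i\eta$, with $\eta>0$ fixed and $E$ any real sequence,*
$$\frac1N\operatorname{Tr}(z-W)^{-1}=\frac1N\sum_rn_rt_r(z)+o(1).$$

*Suppose in addition that $d/\log N\to\infty$, and that $\|C\|\le K$ if $C$ is deterministic.*

*(b) With probability tending to one, the detached eigenvalues can be assigned injectively to roots of (4) in $\mathbb R\setminus\Sigma$, and the detached roots injectively to eigenvalues, with all displacements $o(1)$. Both are counted with multiplicity, that of a root being $\dim\ker(I-T\Lambda)$.*

*(c) If $\psi$ is a unit eigenvector with detached eigenvalue $z$, then $U^T\psi=a+o(1)$, where*
$$T(z)\Lambda a=a+o(1),\qquad -(\Lambda a)^TT'(z)\Lambda a=1+o(1). \tag{5}$$

Reference [2] does not specify how the large-degree limit is taken, so two choices need comment. First, a logarithmic condition is unavoidable in (b). For $1\ll d\ll\log N$, nodes of high degree create eigenvalues of $A$ beyond the band that (4) does not predict [20]. Second, the Laplacian band has no sharp edge, and our definition of a detached point is how we interpret being outside it. We make no claim about the fine fringes seen at finite $d$ in Ref. [2], or about individual eigenvalues among them.

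We prove the theorem for (1). Section II of the Supplemental Material transfers it to the graph matrices. It also treats the prescribed edge counts and Poisson degree law used in Ref. [2].

We write $\langle\cdot\rangle$ for expectation, and $N^{-\omega}$ for a quantity smaller than every fixed power of $1/N$. An event is *overwhelming* if it fails with probability $N^{-\omega}$. The following estimate is proved in Sec. I of the Supplemental Material.

**Lemma.** *Let $d/\log N\to\infty$, and let $x$ be a column of $Y$. Let $H$ be deterministic and real symmetric, with entries $O(1)$ and $\|H\|\le N^{1/10}$. For each fixed $\delta>0$, overwhelmingly $|x^THx-\langle x^THx\rangle|\le\delta$.*

*Continuous band.—* Let $z=E+i\eta$. On vectors $g$ with $\operatorname{Im}g\le0$, the map $\Phi$ has Lipschitz constant $K/\eta^2$ in the maximum norm. Its iterates from $0$ are bounded by $1/\eta$. They converge for large $\eta$, and hence for all $\eta>0$ by Vitali's theorem. This defines $t$, the only analytic solution of (3) with $\operatorname{Im}t\le0$.

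Each iterate is rational, maps the upper half-plane to the lower, and behaves as $1/z$ at infinity. It is therefore the Stieltjes transform of a probability measure. By induction it is bounded by $K^{-1/2}$ at distance at least $2\sqrt K$ from the $C_{ii}$. Thus $\rho$ exists, and $\Sigma$ lies within $2\sqrt K$ of the $C_{ii}$. The functions

$$m_i(z)=\frac1{z-C_{ii}-(St)_r},\qquad i\in r,$$

are also transforms of probability measures. Their block average is $t_r$, so these measures are supported in $\Sigma$.

Put $G=(z-X)^{-1}$. For a node $i$, let $x$ be column $i$ of $Y$, and let $X^{(i)}$ be $X$ with that node removed. Let $G^{(i)}$ be its resolvent, padded with zeros. Block inversion gives

$$h_i:=\frac1{G_{ii}}=z-C_{ii}-x^TG^{(i)}x,\qquad G=G^{(i)}+\frac{(e_i+G^{(i)}x)(e_i+G^{(i)}x)^T}{h_i}. \tag{6}$$

The difference $G-G^{(i)}$ has rank one and norm at most $2/\eta$, so

$$\sum_j|G_{jj}-G^{(i)}_{jj}|\le 2/\eta. \tag{7}$$

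Let $g_r$ be the block average of $G_{jj}$, and set $\zeta_i=x^TG^{(i)}x-(Sg)_r$ for $i\in r$. Fix $\eta$. For deterministic $C$, the quadratic form has conditional mean $\sum_j\sigma_{ij}^2G^{(i)}_{jj}$ and conditional variance $O(1/d+1/N)$. By (2) and (7), $\langle|\zeta_i|\rangle\to0$. The same holds for the Laplacian type, because $X^{(i)}+\operatorname{diag}(x)$ is independent of $x$ and within $K/\sqrt d$ of $X^{(i)}$ in norm.

By (6), $|g_r-\Phi_r(g)|$ is at most $\eta^{-2}$ times the block average of $|\zeta_i|$. Contraction then gives $g-t\to0$ when $\eta^2\ge2K$.

This extends to every fixed $\eta>0$. Consider analytic functions bounded by $2/\operatorname{Im}z$. Such a function is as small as desired at $i\eta$ once it is small enough at a suitable finite set of points above height $\sqrt{2K}$. Otherwise Montel's theorem would give a nonzero analytic function vanishing on a half-plane. Applying this to translates of $g_r-t_r$, we obtain

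$$g-t\to0,\qquad h_i-1/m_i\to0 \tag{8}$$

in probability, with bounds uniform in $i$ and $E$. Adding $U\Lambda U^T$ changes the trace of the resolvent by at most $2B/\eta$, which proves (a).

Now let $C$ be deterministic and $d/\log N\to\infty$. The Lemma, applied to the real and imaginary parts of $G^{(i)}$, shows that each $\zeta_i$ is overwhelmingly below any fixed $\delta$. The same therefore holds for the differences in (8). It remains true, with the same $m_i$, after any given set of at most $\log^2N$ nodes is removed, since omitting these nodes changes the block averages by $o(1)$.

*Empty gaps.—* We now show that, for deterministic $C$ with $\|C\|\le K$ and $d/\log N\to\infty$, overwhelmingly

$$\operatorname{spec}X\subset\Sigma+(-\varepsilon,\varepsilon). \tag{9}$$

Fix a real $E$ at distance at least $\varepsilon$ from $\Sigma$. All constants will depend only on $K$ and $\varepsilon$. We have $|m_i(E)|\le1/\varepsilon$ and

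$$w_i:=(1/m_i)'(E)=1-(St'(E))_r\in[1,\,1+K/\varepsilon^2].$$

Since $m_j'=-m_j^2w_j$, this identity says that $\sum_j\sigma^2_{ij}m_j^2w_j=w_i-1+o(1)$. Hence there are constants $\kappa>0$ and $\theta\in(0,1)$ such that, for large $N$,

$$\sum_j\sigma_{ij}^2\mu_jw_j\le\theta w_i,\qquad \mu_j:=(1+\kappa)m_j(E)^2. \tag{10}$$

We use this contraction twice.

The first use brings us close to the real axis. At $z=E+i\eta$ put

$$q_i=\frac{\operatorname{Im}h_i}{\eta}=1+\|G^{(i)}x\|^2.$$

By (6), $|h_i'|\le q_i$ and $\|Ge_i\|^2=q_i/|h_i|^2$. Reducing $\eta$ by a factor of at most two multiplies $q_i$ by at most four. Let $Q=2/(1-\theta)$, and choose a constant $\eta_0>0$ so small that

$$|m_i(E)|^{-1}-6Qw_i\eta_0\ge\mu_i^{-1/2}. \tag{11}$$

We claim that overwhelmingly, at every height $\eta=2^{-n}\eta_0\ge N^{-1/20}$ and for all $i$,

$$q_i\le Qw_i,\qquad |h_i-1/m_i(E)|\le5Qw_i\eta_0. \tag{12}$$

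On the vertical line through $E$ we have $|(1/m_i)'|\le w_i$. So (8) gives $|h_i-1/m_i(E)|\le2w_i\eta_0$ at height $\eta_0$. Since $m_i(E)$ is real, both bounds hold there.

Suppose they hold at the heights $\eta_0,\dots,2\eta$. Then $q_i\le4Qw_i$ throughout $[\eta,\eta_0]$, and integrating $h_i'$ from $\eta_0$ gives the second bound at height $\eta$. By (11), $\|Ge_j\|^2\le\mu_jq_j=O(1)$. The columns

$$G^{(i)}e_j=Ge_j-G_{ij}(e_i+G^{(i)}x)$$

then also have bounded norm. Thus the real matrix $H=G^{(i)*}G^{(i)}$ has bounded entries and norm at most $\eta^{-2}\le N^{1/10}$. These properties depend only on $X^{(i)}$, so the Lemma applies conditionally on it.

Moreover, $H_{jj}=-\operatorname{Im}G^{(i)}_{jj}/\eta$, so (7) lets us replace $H_{jj}$ by $\|Ge_j\|^2$ in the conditional mean, at a cost $O(1/(N\eta^2))$. Overwhelmingly, therefore,

$$q_i=1+x^THx\le2+\sum_j\sigma_{ij}^2\mu_jq_j .$$

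By (10), $\max_i q_i/w_i\le Q$. This proves (12). The proof is unchanged when a given set of at most $\log^2N$ nodes has been removed. From now on $\eta$ is the last height, of order $N^{-1/20}$.

The second use of (10) rests on a deterministic inequality. Let $I_k=[E-k\eta,E+k\eta]$. Let $\Pi$ be the spectral projection of $X$ on $I_k$, and $\Pi^{(i)}$ that of $X^{(i)}$ on $I_{k+1}$. Then

$$\bigl(|h_i|-(k+2)^2\operatorname{Im}h_i\bigr)\,\|\Pi e_i\|\le\|\Pi^{(i)}x\|. \tag{13}$$

To prove it, take $X\psi=\lambda\psi$ with $\lambda\in I_k$. Let $\hat\psi$ be $\psi$ without its $i$th entry. The rows other than $i$ read $(\lambda-X^{(i)})\hat\psi=\psi_ix$. Hence

$$\hat\psi=\Pi^{(i)}\hat\psi+\psi_if(X^{(i)})x,$$

where $f(\tau)=1/(\lambda-\tau)$ outside $I_{k+1}$ and $f=0$ inside. Row $i$ becomes

$$\bigl(\lambda-C_{ii}-x^Tf(X^{(i)})x\bigr)\psi_i=(\Pi^{(i)}x)^T\psi. \tag{14}$$

We have $|z-\lambda|\le(k+1)\eta$. Also $|z-\tau|\le(k+2)\eta$ for $\tau\in I_{k+1}$, and $|z-\tau|\le(k+2)|\lambda-\tau|$ otherwise. In both cases

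$$\Bigl|f(\tau)-\frac1{z-\tau}\Bigr|\le\frac{(k+2)^2\eta}{|z-\tau|^2}.$$

The bracket in (14) thus differs from $h_i$ by at most $(k+2)^2\eta q_i$. Square (14) and sum over an orthonormal eigenbasis of the range of $\Pi$. Bessel's inequality gives (13).

For a set $V$ of $k-1$ nodes, let $\Pi_V$ be the spectral projection on $I_k$ of $X$ with $V$ removed. When $k\le\log^2N$, Eqs. (11) and (12) make the prefactor in (13) overwhelmingly at least $\mu_i^{-1/2}$. The column $x$ is independent of $\Pi_{V\cup i}$, so for $i\notin V$,

$$\langle\|\Pi_Ve_i\|^2\rangle\le\mu_i\sum_j\sigma_{ij}^2\langle\|\Pi_{V\cup i}\,e_j\|^2\rangle+N^{-\omega}. \tag{15}$$

Let $\alpha_k$ be the maximum of $w_i^{-1}\sum_j\sigma_{ij}^2\langle\|\Pi_Ve_j\|^2\rangle$ over all $i$ and all $V$ of size $k-1$. Then $\alpha_k=O(1)$, and (10) and (15) give

$$\alpha_k\le\theta\,\alpha_{k+1}+N^{-\omega}.$$

Iterating up to $k=\lfloor\log^2N\rfloor$ yields $\alpha_2=N^{-\omega}$. By (15) with $V$ empty, the expected number of eigenvalues of $X$ in $I_1$ is $N^{-\omega}$. Since $\|X\|\le N$, a union bound over $O(N/\eta)$ such intervals proves (9).

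*Isolated eigenvalues.—* We compare $\Gamma(z)=U^TG(z)U$ with $T(z)$. First let $C$ be deterministic and $\eta>0$ fixed. For columns $u,v$ of $U$, the corresponding entry of $\Gamma-T$ is $\varphi=u^TGv-\sum_iu_iv_im_i$. Define $\varphi^{(i)}$ by using $G^{(i)}$ in place of $G$.

By (6), $(Gv)_i=G_{ii}(v_i+x^TG^{(i)}v)$. Since $x$ is centered and independent of $G^{(i)}$,

$$\langle|\varphi|^2\rangle=\sum_iu_iv_i\langle(G_{ii}-m_i)\bar\varphi\rangle+\sum_iu_i\bigl\langle(G_{ii}\bar\varphi-m_i\bar\varphi^{(i)})\,x^TG^{(i)}v\bigr\rangle .$$

The quantities $u_i$, $v_i$, $x^TG^{(i)}u$ and $x^TG^{(i)}v$ have root mean square $O(N^{-1/2})$. By (6) and (8), the bounded variables $\varphi-\varphi^{(i)}$ and $G_{ii}-m_i$ tend to zero in probability, uniformly in $i$. The Cauchy–Schwarz inequality now gives

$$\Gamma(z)-T(z)\to0\qquad\text{for fixed nonreal }z. \tag{16}$$

Far from the band we use an identity valid for both kinds of $C$. Let $c_r$ be the mean of $p^r$, and put $C_B=\operatorname{diag}(c_r)$, $Z=z-C_B$ and $R=XU-UC_B$. Second moments show that, in probability, $U^TR=U^TYU\to0$, while $\|R\|$ and the variances of the $p^r$ are bounded. Expanding (3) at infinity shows that the measure $\rho_r$ of $t_r$ has mean $c_r$ and variance $\operatorname{Var}p^r+\sum_sS_{rs}$. From $GUZ=U+GR$ and its scalar analogue,

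$$Z\Gamma Z=Z+U^TR+R^TGR,\qquad (z-c_r)^2t_r=z-c_r+\int\frac{(\tau-c_r)^2}{z-\tau}\rho_r(d\tau). \tag{17}$$

At distance $\ell$ from $\operatorname{spec}X\cup\Sigma$, we therefore have $\|Z(\Gamma-T)Z\|=o(1)+O(1/\ell)$ and $|z-c_r|\ge\ell-O(1)$. Writing $\Xi=I+|Z|$, we claim that

$$\|\Xi(\Gamma-T)\Xi\|\to0 \tag{18}$$

uniformly over complex $z$ within $\varepsilon/2$ of a detached point.

For the Laplacian type, (9) with $C=0$ gives $\|Y\|=O(1)$. So $\ell\to\infty$ throughout this region, and (17) suffices. For deterministic $C$, use (9) with $\varepsilon/4$. Then (17) covers large $|z|$. On the remaining bounded region $\Gamma-T$ has bounded derivative, so (16) on a finite net of nonreal points suffices.

For real $z$, Jensen's inequality gives $-t_r'(z)\ge[(z-c_r)^2+\operatorname{Var}\rho_r]^{-1}$. Thus $-T'$ is at least a constant times $\Xi^{-2}$. For any fixed $\delta\in(0,\varepsilon/4)$, Eq. (18) then implies, with probability tending to one,

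$$T(z+\delta)\preceq\Gamma(z)\preceq T(z-\delta) \tag{19}$$

for all real $z$ within $\varepsilon/4$ of a detached point.

Regard $\Lambda^{-1}-\Gamma(z)$ and $\Lambda^{-1}-T(z)$ as symmetric forms on the range of $\Lambda$. The mutually inverse maps $y=\Lambda U^T\psi$ and $\psi=GUy$ identify $\ker(z-W)$ with the kernel of the first form. Likewise, $y=\Lambda a$ and $a=Ty$ identify $\ker(I-T\Lambda)$ with the kernel of the second.

On each interval of the region considered, the $k$th eigenvalue of either form is continuous and strictly increasing in $z$. By (19), if one of them vanishes at a detached point, the other vanishes within distance $\delta$. This proves (b).

*Eigenvectors.—* Let $W\psi=z\psi$, with $z$ detached and $\|\psi\|=1$. Put $a=U^T\psi$ and $y=\Lambda a$. Then

$$y=U^T(z-X)\psi=Za-R^T\psi,$$

so $\Xi^{-1}y$ is bounded. The relation $\psi=GUy$ gives $a=\Gamma y$ and $1=-y^T\Gamma'y$. Equation (18), and its derivative obtained from Cauchy's formula, turn these into (5). This proves (c). ∎

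The number $a_r/\sqrt{n_r}$ is the average of $\psi$ over block $r$, so the first part of (5) is the eigenvector equation of Ref. [2]. When $C=0$, the second part reads $\sum_rw_ra_r^2=1+o(1)$, with the bounded weights $w$ of (10). A detached eigenvector thus stays correlated with the partition. Section III of the Supplemental Material treats the loss of this correlation at the band.

*Homogeneous blocks.—* Suppose the blocks have equal sizes and $d_r=d$, with $\log N\ll d\ll N$. For both $A$ and $\mathcal L$ we may take $S_{rs}=n_sP_{rs}/d$, whose rows sum to one. Then $1/t=z-t$ and $\Sigma=[-2,2]$. An eigenvalue $\lambda$ of $\Lambda$ produces a root of (4) exactly when $|\lambda|>1$, and that root is $\lambda+1/\lambda$.

Let $e_{rs}=n_rn_sP_{rs}$, and let $\lambda_m$ be an eigenvalue of the matrix $e_{rs}/(Nd)$. The table gives $\lambda=B\sqrt d\,\lambda_m$ for $A$, and the opposite sign for $\mathcal L$. The two matrices therefore share the detachment point $\lambda_m^2=1/(dB^2)$ found in Ref. [2].

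To summarize, removing one node gives the band, and removing $\log^2N$ nodes in succession shows that the noise leaves its gaps empty when $d\gg\log N$. The detached eigenvalues and their eigenvectors then follow from the monotonicity of a $B\times B$ matrix.

---

[1] R. R. Nadakuditi and M. E. J. Newman, Phys. Rev. Lett. **108**, 188701 (2012).

[2] T. P. Peixoto, Phys. Rev. Lett. **111**, 098701 (2013); arXiv:1306.2507.

[3] O. Ajanki, L. Erdős, and T. Krüger, *Universality for general Wigner-type matrices*, Probab. Theory Relat. Fields **169** (2017).

[4] J. Alt, L. Erdős, T. Krüger, and Yu. Nemish, *Location of the spectrum of Kronecker random matrices*, Ann. Inst. H. Poincaré Probab. Stat. **55** (2019).

[5] U. Haagerup and S. Thorbjørnsen, Ann. of Math. **162**, 711 (2005).

[6] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, *Matrix concentration inequalities and free probability*, Invent. Math. **234** (2023).

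[7] C.-F. Chen, J. Garza-Vargas, and R. van Handel, *A new approach to strong convergence II. The classical ensembles*, arXiv:2412.00593.

[8] B. Collins and Y. Yamagishi, arXiv:2606.21137.

[9] T. Brailovskaya and R. van Handel, arXiv:2201.05142, Theorem 2.14.

[10] F. Benaych-Georges, C. Bordenave, and A. Knowles, arXiv:1704.02945.

[11] A. Chakrabarty, R. S. Hazra, F. den Hollander, and M. Sfragara, arXiv:1807.10112.

[12] J. Bigot and C. Male, arXiv:1907.07753.

[13] S. M. Lee and J. O. Lee, arXiv:2206.09566.

[14] L. Erdős, B. Schlein, and H.-T. Yau, arXiv:0711.1730.

[15] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[16] F. Benaych-Georges and A. Knowles, arXiv:1601.04055.

[17] Y. He, A. Knowles, and M. Marcozzi, *Local law and complete eigenvector delocalization for supercritical Erdős–Rényi graphs*, Ann. Probab. **47** (2019).

[18] F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. **227**, 494 (2011).

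[19] D. A. Freedman, Ann. Probab. **3**, 100 (1975).

[20] F. Benaych-Georges, C. Bordenave, and A. Knowles, arXiv:1704.02953.

---

# Supplemental Material

## I. QUADRATIC FORMS IN A SPARSE COLUMN

Consider a martingale that starts at zero and has increments at most $\beta$ in absolute value. Freedman's inequality [19] concerns the event that its final absolute value is at least $\delta$ while its conditional variances sum to at most $v$. This event has probability at most

$$2\min\Bigl\{e^{-\delta^2/(2v+2\delta\beta)},\ \Bigl(\frac{ev}{\delta\beta}\Bigr)^{\delta/\beta}\Bigr\}.$$

To prove the Lemma, put $b=\max(K/\sqrt d,\,1/\log N)$. Then $|x_j|\le b$ and $b^2\log N\to0$. For fixed $\delta$, the first bound is $N^{-\omega}$ when $\beta$ and $v$ are $O(b^2)$. The second is $N^{-\omega}$ when $\beta$ is a constant times $b$ and $v=N^{-1/2}$.

The first bound controls the diagonal part $\sum_jH_{jj}(x_j^2-\langle x_j^2\rangle)$. It also shows that $\|x\|=O(1)$ overwhelmingly.

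The off-diagonal part is $2\sum_lx_lf_l$, where $f_l=\sum_{j<l}H_{lj}x_j$. Each $f_l$ has increments $O(b)$ and variance $O(\|H\|^2/N)$. By the second bound, overwhelmingly $|f_l|\le1$ for all $l$.

Group the pairs $j<l$ by the leading binary digit at which they differ. This splits the lower triangle of $H$ into $O(\log N)$ matrices. Each consists of submatrices of $H$ on disjoint rows and columns, and so has norm at most $\|H\|$. Hence $\|f\|=O(N^{1/10}\log N)$ overwhelmingly.

The martingale $\sum_lx_lf_l\mathbf 1_{|f_l|\le1}$ has increments at most $b$. Its conditional variances sum to $O(\|f\|^2/N)$, which is overwhelmingly at most $N^{-1/2}$. The second bound completes the proof. ∎

## II. THE THREE GRAPH MATRICES

Parts (b) and (c) were deduced from the location of $\operatorname{spec}X$, Eq. (16), and the bounds on $R$ and $U^TR$. These facts survive a change of $X$ by $o(1)$ in norm. When $X$ is bounded, they also survive a change of the isometry $U$ by $o(1)$. Part (a) survives changes of rank $o(N)$ or of Frobenius norm $o(\sqrt N)$.

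The matrices $A/\sqrt d$ and $L/\sqrt d$ have the form (1) with $Y=\pm(A-\langle A\rangle)/\sqrt d$, up to a diagonal $O(d^{-1/2})$ caused by the absence of self-loops. The theorem follows for both.

For $\mathcal L$, write the degree of $i\in r$ as $d_r(1+\xi_i)$. Let $\Delta$ be diagonal with entries $(1+\xi_i)^{-1/2}$. An isolated node is given $\Delta_{ii}=1$ and a zero row in $\mathcal L-I$. With $Y_{ij}=-(A_{ij}-\langle A_{ij}\rangle)\sqrt{d/(d_rd_s)}$,

$$\sqrt d(\mathcal L-I)=\Delta\bigl(Y+U\Lambda U^T+O(d^{-1/2})\bigr)\Delta .$$

Since $\langle\xi_i^2\rangle=O(1/d)$, only $o(N)$ nodes have $|\xi_i|>d^{-1/4}$, in probability. Resetting their $\Delta_{ii}$ to one and dropping the $\Lambda$ term is a change of rank $o(N)$. What remains is within $o(\sqrt N)$ of $Y$ in Frobenius norm, which gives (a).

If $d/\log N\to\infty$, the first bound of Sec. I gives $\|\Delta-I\|\to0$. The columns of $\Delta U$ have disjoint supports, so $\Delta U=\tilde U\Omega$ for an isometry $\tilde U=U+o(1)$ and a positive diagonal $\Omega$. Here $\Omega_{rr}^2$ is the block average of $1-\xi_i+O(\xi_i^2)$. In probability it equals $1+O(1/d+(Nd)^{-1/2})$. As $\|\Lambda\|=O(\sqrt d)$ and $\|Y\|=O(1)$,

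$$\sqrt d(\mathcal L-I)=Y+\tilde U\Lambda\tilde U^T+o(1)$$

in norm. This gives (b), and (c) with $a=\tilde U^T\psi$.

When $d=o(N)$, Eq. (2) allows the factors $1-P_{rs}$ to be dropped, as in Ref. [2]. In part (a) for $L$, the observed degree distribution may then be replaced by the Poisson law of mean $d_r$. Indeed, a degree and this Poisson variable have the same Gaussian asymptotics on the scale $\sqrt d$. Two degrees share only one edge, so block averages of bounded Lipschitz functions of $C_{ii}$ have vanishing variance. The solution $t$ built from the Poisson law therefore satisfies $\Phi(t)=t+o(1)$, which is all that the contraction argument needs.

The numbers of edges between blocks may also be prescribed, at their means up to $O(\sqrt{Nd})$. To obtain that model, add or delete uniformly chosen edges of the independent model until the counts are right. In probability this changes $O(\sqrt{Nd})$ pairs, uniformly placed within each pair of blocks. On that event, a given node meets at least $k=\lceil d^{1/3}\rceil$ of them with probability at most

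$$\bigl[O(\sqrt{d/N})/k\bigr]^k=N^{-\omega}.$$

The degrees, and $A$ in norm, thus change by $O(d^{1/3})=o(\sqrt d)$. The same reductions apply, now with $\Omega=I+o(d^{-1/2})$.

## III. BAND EDGES AND MERGED EIGENVALUES

Keep $S$ and the $p^r$ fixed. The Jacobian of $\Phi$ is

$$J_{rs}=S_{rs}\sum_c\frac{p^r_c}{(z-c-(St)_r)^2}.$$

Outside $\Sigma$, the equation defining the positive vector $w$ has the form $w=1+\tilde Jw$. The nonnegative matrix $\tilde J$ has the same two factors as $J$ in the opposite order, so the spectral radius of $J$ is below one.

Conversely, suppose that along a sequence $z\to E\in\mathbb R$ the $m_i$ converge to finite real values at which this radius is below one. The implicit function theorem then continues $t$ through $E$ as a real analytic function, so $E\notin\Sigma$.

At an edge where the $m_i$ stay bounded, they converge by monotonicity, and the radius must therefore equal one. The Perron–Frobenius theorem gives $\det(I-J)=0$, the edge condition of Ref. [2].

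Finally, assume the hypotheses of (b), with $C=0$ and all $S_{rs}>0$. For $E\in\Sigma$, put $w_r(\eta)=\eta^{-1}\operatorname{Im}[1/t_r(E+i\eta)]$. Equation (3) gives

$$w_r=1+\sum_sS_{rs}|t_s|^2w_s .$$

If one $w_r$ stayed bounded along a sequence $\eta\to0$, so would every $t_s$ and $w_s$. A subsequential limit of $t$ would be real, with spectral radius of $J$ below one. This contradicts $E\in\Sigma$, so $\min_rw_r(\eta)\to\infty$.

Now fix $\eta$ and let $z=E+i\eta$. If a unit eigenvector $\psi$ of $W$ has eigenvalue within $\eta$ of $E$, the spectral theorem and (16) give

$$\|U^T\psi\|^2\le2\eta\,\|U^T(z-W)^{-1}U\|=2\eta\,\|(\Gamma^{-1}-\Lambda)^{-1}\|\le\frac2{\min_rw_r(\eta)}+o(1).$$

The compact set $\Sigma$ is covered by finitely many intervals $(E-\eta,E+\eta)$ on which this bound is as small as we wish. Hence $U^T\psi\to0$ for eigenvalues within $o(1)$ of the band: once an eigenvalue has merged, its eigenvector has vanishing overlap with the block indicators.
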